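\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Note on the Converse for $(5,4,4)$ Exact-Repair\\ Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Tian's characterization of the rate region of
$(5,4,4)$ exact-repair regenerating codes. The converse holds for arbitrary,
possibly nonlinear, codes and needs no computation, symmetrization, auxiliary
random variables, or induction. Its main inequality follows from one
chain-rule expansion of the file, in which a repair message is exchanged five
times for the content of the node that sends it.
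\end{abstract}

\section{Introduction}

An $(n,k,d)$ regenerating code stores a file on $n$ nodes so that any $k$ of
them recover the file and any $d$ of them can repair another. The tradeoff
between storage and repair bandwidth is given by cut-set bounds under
functional repair \cite{Dimakis}, but can be strictly worse under exact repair
\cite{Tian433}. Tian \cite{Tian544} determined the exact-repair region for
$(n,k,d)=(5,4,4)$. Two of its five inequalities go beyond the cut-set bounds.
He proved them, after a reduction to symmetric codes, by computer-generated
tables involving $15$ and $33$ entropy terms.

Analytical proofs for linear codes with $k=d=n-1$ were given by Prakash and
Krishnan \cite{Prakash} and by Duursma \cite{Duursma}. For general codes,
Mohajer and Tandon \cite{MohajerTandon} obtained the easier of the two
inequalities. Recently Tian \cite{TianAll} settled all cases with $k=d$, and
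this is the simplest previous proof of the $(5,4,4)$ region that we know. It
enlarges the probability space by conditionally independent copies of tuples
of nodes, bounds what the copies reveal, and applies an induction hypothesis
to the posterior distributions of the file. Mohajer \cite{Mohajer} then
settled all cases with $k=4$, using symmetrization and conditional copies.

In this note we prove the $(5,4,4)$ region directly, using only the stored
contents and the repair messages. Write $\alpha$, $\beta$ and $B$ for the
storage, the per-helper bandwidth and the file size, and let
$\delta=3\alpha+\beta-B$ be the slack in a cut-set bound. The harder
inequality, $15\alpha+10\beta\geq 6B$, then reads
\[
B\leq 5\beta+5\delta .
\]
In this form it has a simple explanation. Within any four nodes, a repair
message is as informative as its sender's whole content, up to a loss of
$\delta$. We decode the file from the messages along the path
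$1\to2\to3\to4\to5$, paying for one more message and for five such losses.

Two ingredients come from earlier work, and both are proved again below. The
mutual information estimate in Lemma~\ref{lem:exchange} is, in essence, the
case $d=4$ of \cite[Eq.~(37)]{Mohajer}, where it is used together with
conditional copies. What we add is its use as an exchange rule along a path,
which makes the copies unnecessary. For the easier inequality we use Duursma's
bound \cite[Theorem~2.3]{Duursma}, as does \cite{TianAll}, and replace the
copies of \cite{TianAll} by a direct estimate.

\section{The Rate Region of $(5,4,4)$ Codes}
\label{sec:region}

The file is uniform on a finite set and has entropy $B>0$. Node
$i\in\{1,\dots,5\}$ stores a function $W_i$ of the file, taking at most
$2^\alpha$ values. To help repair node $j\neq i$, it sends a function
$S_{i\to j}$ of $W_i$, taking at most $2^\beta$ values. Any four of the $W_i$
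determine the file, and the four messages sent to node $j$ determine $W_j$.
The rate region is the closure of the set of pairs
$(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$ for which such a code exists.

\begin{theorem}[Tian \cite{Tian544}]
\label{thm:main}
A pair $(\bar\alpha,\bar\beta)$ lies in the rate region of $(5,4,4)$
exact-repair codes if and only if
\begin{equation}
4\bar\alpha\geq1,\quad 3\bar\alpha+\bar\beta\geq1,\quad
15\bar\alpha+10\bar\beta\geq6,\quad 5\bar\alpha+10\bar\beta\geq3,\quad
10\bar\beta\geq1.
\label{eqn:region}
\end{equation}
\end{theorem}

Achievability comes from the layered codes of \cite{Layered}, which we recall.
Fix $\ell\in\{2,3,4,5\}$. On each set of $\ell$ nodes, store $\ell-1$ fresh
file bits and their parity, one bit per node. Four nodes miss at most one bit
of each set, so they recover the file. Node $j$ is repaired if each helper $i$
sends its bits from the sets containing both $i$ and $j$. Thus
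$B=(\ell-1)\binom5\ell$, $\alpha=\binom4{\ell-1}$ and
$\beta=\binom3{\ell-2}$, and $\ell=5,4,3,2$ give the points
\[
\left(\tfrac14,\tfrac14\right),\quad \left(\tfrac4{15},\tfrac15\right),\quad
\left(\tfrac3{10},\tfrac3{20}\right),\quad \left(\tfrac25,\tfrac1{10}\right).
\]
The $m$-th point meets the $m$-th and $(m+1)$-th conditions in
\eqref{eqn:region} with equality. Hence a pair satisfying \eqref{eqn:region}
either lies on or above a segment joining two consecutive points, or dominates
the last point in both coordinates. Space sharing shows that it is in the rate
region. The converse is proved in the next section.

\section{A Converse Proof by the Chain Rule}
\label{sec:converse}

Write $W_J=(W_j)_{j\in J}$ and $W_{>i}=(W_{i+1},\dots,W_5)$, and recall that
$\delta=3\alpha+\beta-B$. We twice use the following consequence of the chain
rule:
\begin{equation}
I(Y;T\mid X,S)\leq I(Z;T\mid S)
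\qquad\text{whenever $X$ and $Y$ are functions of $Z$.}
\label{eqn:basic}
\end{equation}

\begin{lemma}
\label{lem:exchange}
Let $J$ be a set of three nodes, let $i\notin J$ and $j\in J$, and let $X$ and
$Y$ be functions of $W_J$. Then
\[
H(Y\mid X,S_{i\to j})\leq H(Y\mid X,W_i)+\delta .
\]
\end{lemma}

\begin{proof}
Since $S=S_{i\to j}$ is a function of $W_i$, inequality \eqref{eqn:basic}
gives
\[
H(Y\mid X,S)-H(Y\mid X,W_i)=I(Y;W_i\mid X,S)
\leq I(W_J;W_i\mid S)=H(W_J\mid S)-H(W_J\mid W_i).
\]
Given $S$, the two nodes of $J\setminus\{j\}$ and one more message repair node
$j$, so $H(W_J\mid S)\leq2\alpha+\beta$. Four nodes determine the file, so
$H(W_J\mid W_i)=B-H(W_i)\geq B-\alpha$.
\end{proof}

Three of the conditions in \eqref{eqn:region} are immediate. File recovery
gives $B\leq4\alpha$. The lemma with $Y$ constant gives $\delta\geq0$.
Finally, the ten messages $S_{i\to j}$ with $i<j$ repair nodes $5,4,3,2$ in
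turn, so they determine the file and $B\leq10\beta$. The other two conditions
are the following propositions.

\begin{prop}
\label{prop:first}
For every $(5,4,4)$ exact-repair code, $15\alpha+10\beta\geq6B$.
\end{prop}

\begin{proof}
Reveal the four messages $S_{1\to2},S_{2\to3},S_{3\to4},S_{4\to5}$, and then
$W_5,W_1,W_2,W_3$, which determine the file. Applying the chain rule and
dropping some conditions gives the first inequality below:
\begin{align*}
B\leq4\beta
&+H(W_5\mid \underline{S_{2\to3}},\underline{S_{3\to4}},S_{4\to5})
 +H(W_1\mid S_{1\to2},\underline{S_{3\to4}},\underline{S_{4\to5}},W_5)\\
&+H(W_2\mid W_1,S_{2\to3},\underline{S_{4\to5}},W_5)
 +H(W_3\mid W_1,W_2,S_{3\to4},W_5)\\[4pt]
\leq4\beta+5\delta
&+H(W_5\mid W_2,W_3,S_{4\to5})
 +H(W_1\mid S_{1\to2},W_3,W_4,W_5)\\
&+H(W_2\mid W_1,S_{2\to3},W_4,W_5)
 +H(W_3\mid W_1,W_2,S_{3\to4},W_5).
\end{align*}
The second inequality exchanges the five underlined messages, one at a time,
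for the contents of their senders. Lemma~\ref{lem:exchange} applies because
the $m$-th entropy term contains nothing stored or sent by node $m$, and no
underlined message to node $m$. We take $J$ to be the three nodes other than
$m$ and the sender.

Of the four resulting terms, the first is at most $\beta$, since only
$S_{1\to5}$ is missing for the repair of node $5$. The other three vanish:
their conditions repair nodes $2$, $3$ and $4$, respectively, after which four
nodes are known. Hence $B\leq5\beta+5\delta=15\alpha+10\beta-5B$.
\end{proof}

\begin{prop}
\label{prop:second}
For every $(5,4,4)$ exact-repair code, $5\alpha+10\beta\geq3B$.
\end{prop}

\begin{proof}
We bound $B$ twice, grouping the messages $S_{i\to j}$ with $i<j$ first by
receiver and then by sender. Given $W_{>j}$, the messages
$S_{1\to j},\dots,S_{j-1\to j}$ determine $W_j$. The chain rule and
\eqref{eqn:basic}, with $Z=W_{>i}$ and $S$ constant, give Duursma's bound
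\[
B=\sum_j H(W_j\mid W_{>j})
=\sum_{i<j}I(W_j;S_{i\to j}\mid W_{>j},S_{i+1\to j},\dots,S_{j-1\to j})
\leq\sum_{i<j}I(W_{>i};S_{i\to j}).
\]
Next, $O_i=(S_{i\to j})_{j>i}$ is a function of $W_i$, and the $O_i$ together
determine the file. Therefore
\[
B\leq\sum_i H(O_i)
=\sum_i\bigl[I(O_i;W_{>i})+H(O_i\mid W_{>i})\bigr]
\leq\sum_i I(W_i;W_{>i})+\sum_{i<j}H(S_{i\to j}\mid W_{>i}).
\]
Here $\sum_i I(W_i;W_{>i})=\sum_iH(W_i)-B\leq5\alpha-B$. Adding the two bounds
gives
\[
2B\leq5\alpha-B+\sum_{i<j}H(S_{i\to j})\leq5\alpha-B+10\beta. \qedhere
\]
\end{proof}

Dividing the five inequalities by $B$ and passing to the closure completes the
proof of Theorem~\ref{thm:main}.

\begin{remark}
Both arguments extend to $(n,n-1,n-1)$ codes with $n\geq4$. The proof of
Proposition~\ref{prop:second} gives $n\alpha+\binom n2\beta\geq3B$. The proof
of Lemma~\ref{lem:exchange} applies with $|J|=n-2$ and
$\delta=(n-2)\alpha+\beta-B$. In Proposition~\ref{prop:first}, reveal the
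$n-1$ messages along the path $1\to\dots\to n$, and then
$W_n,W_1,\dots,W_{n-2}$. In the term for $W_n$, drop $S_{1\to2}$ and exchange
the $n-3$ messages sent by nodes $2,\dots,n-2$; what remains is at most
$\beta$. In the term for $W_m$, $1\leq m\leq n-2$, drop $S_{m+1\to m+2}$ and
exchange the $n-2-m$ messages sent by nodes $m+2,\dots,n-1$; what remains is
zero. Thus $B\leq n\beta+\frac{n(n-3)}2\delta$, that is,
\[
n\binom{n-2}2\alpha+\binom n2\beta\geq\binom{n-1}2B .
\]
These are the cases $r=2$ and $r=n-2$ of the family
$n\binom r2\alpha+\binom n2\beta\geq\binom{r+1}2B$ proved in \cite{TianAll}.
\end{remark}

\section{Conclusion}

The converse for $(5,4,4)$ exact-repair codes reduces to one exchange lemma
and three chain-rule estimates of the file size. Tian \cite{TianAll} asks
whether his converse for $(n,n-1,n-1)$ codes can be derived from Shannon-type
inequalities alone; for $n\leq7$, computer-generated certificates show that it
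can \cite{Tian67}. The arguments here give such a derivation of the cases
$r=2$ and $r=n-2$ for every $n\geq4$. They do not cover the cases
$3\leq r\leq n-3$, which first occur at $n=6$.

\end{document}
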